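# Sampling versus denoising in finite dimension: an unplanted spin glass with a first-order transition on its denoising path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field spin glasses, diffusion and autoregressive samplers can meet a first-order transition along their denoising path. On a lattice, the planting trick that locates this transition is unavailable. We prove that the transition nevertheless occurs in a finite-range spin glass on $\mathbb Z^d$, $d\ge3$, with independent centred Gaussian couplings. Each site carries a large but fixed Ising 3-spin glass, and neighbours interact through weak ten-spin couplings. The temperature is any one above the Kauzmann point at which the mean-field path has a transition. The Gibbs measure is unique and has an exact local sampler. Yet, for both Gaussian noise and random pinning, the optimal denoising error jumps at some time $t_*$, where the posterior splits into a continuum of pure states. The window needed by a denoiser above $t_*$, and the point-to-set length below it, diverge as $|t-t_*|^{-1}$. The best denoiser with window $r$ has excess loss of order $1/r$, the worst order possible for a finite-range model.

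## I. Introduction

Ghio, Dandi, Krzakala and Zdeborová [1] compared generative samplers with Monte Carlo methods on mean-field spin glasses. They found temperatures at which the target is paramagnetic, but the measure to be denoised crosses a first-order transition as the noise is removed. They ended by asking what remains of this in finite dimension.

Two facts suggest that little might remain. First, on a lattice, local denoisers approach the optimal error at almost every noise level [2]. Second, the mean-field analysis replaces the spin glass by a planted model, an equivalence that is not available in finite dimension [4].

We show that the transition survives in an unplanted lattice model, and we determine its cost. The model is a weakly coupled array of the Ising 3-spin glasses of [1], with many spins per site, in dimension $d\ge3$. At the temperatures specified in Assumption 1, we obtain the following.

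- **The target is easy.** It has a unique Gibbs measure and an exact sampler whose range has exponential tails (Theorem 1).
- **Its denoising path has an ideal glass transition.** The overlap jumps, and at the jump the tilted or pinned measure has uncountably many pure states (Theorem 2).
- **Local denoisers converge as slowly as possible.** Their excess loss is of order $1/r$ in the window radius $r$ (Theorem 3).

### A. Further related works

Cammarota and Biroli predicted that random pinning produces an ideal glass transition [3]. Krzakala and Zdeborová related such transitions to first-order transitions on the Nishimori line [4]. The exponent $1$ in Theorem 3 corresponds to an ordinary surface tension, whereas the scaling theory of [5] suggests $2/d$. The results of [6] on Kac spin glasses concern the limit of infinite range. Here the range stays fixed.

Obstructions to diffusion sampling have been proved for spherical models [7]. Closest to Theorem 3, Huang, Li and Montanari [8] characterise when finite-window masked diffusions succeed for a class of models on random graphs. At sufficiently high temperature, local noise preserves a finite Markov length [9]. Our results show that uniqueness and exponential decay of correlations in the target do not ensure rapid convergence of local denoisers.

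Disorder is expected to round the transition when $d\le2$ [10]. For $d\ge3$, order in the random-field Ising model was proved in [11]. Ding and Zhuang [12] gave a short proof that transforms the disorder inside a contour and uses the coarse-graining of [13]. That proof and its extension [14] need a symmetry between the phases, which is absent here. We use instead the symmetry between two independent runs of an exact sampler.

## II. A lattice of $p$-spin glasses

Each site $v$ carries $x_v\in\{\pm1\}^N$. Write $R(x,x')=x\cdot x'/N$ and $\lambda=1/(2T^2)$, and set
$$H_v(x)=\frac{\sqrt\lambda}{N}\sum_{i,j,k}J^v_{ijk}\,x_{v,i}x_{v,j}x_{v,k}.$$

Let $K=\lfloor\alpha N\rfloor$. Fix $2dK$ disjoint five-element subsets of $\{1,\dots,N\}$, with $K$ of them assigned to each lattice direction. For an edge $e$ at $v$, the *port* $\mathsf p^e(x_v)\in\{\pm1\}^K$ lists the products of spins over the subsets assigned to the direction of $e$. The same formula defines $\mathsf p^e$ on $[-1,1]^N$. For $e=uv$ put
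$$X_e(x)=\frac1K\,\mathsf p^e(x_u)\otimes\mathsf p^e(x_v),\qquad H_e(x)=\sqrt{\kappa N}\,\langle J^e,X_e(x)\rangle .$$
All entries of the $J^v$ and $J^e$ are independent standard Gaussians. The target is
$$P_0(x)\propto\exp\Big(\sum_vH_v(x)+\sum_eH_e(x)\Big).$$
We work on $\mathbb Z^d$ or on a torus of volume $V=n^d$, where $n$ is a power of two. The limit $n\to\infty$ is always taken at fixed $N$.

A sample $x^*\sim P_0$ is observed through one of the two channels of [1].

- **Diffusion.** We observe $y_{v,i}=x^*_{v,i}(t+\sqrt t\,z_{v,i})$ with $z$ standard Gaussian. In the notation of [1], $t=\gamma^2$.
- **Pinning.** Each spin is revealed independently with probability $\theta=1-e^{-t}$.

With $\psi(h)=\mathbb E\log\cosh(h+\sqrt h z)-h/2$, the respective mean-field potentials on $[0,1]$ are
$$\Phi_t(q)=\psi(t+3\lambda q^2)-\lambda q^3,\qquad \Phi_t(q)=(1-\theta)\psi(3\lambda q^2)+\tfrac32\theta\lambda q^2-\lambda q^3 .$$

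**Assumption 1.** The only global maximiser of $\Phi_0$ is $0$. For some $t_c>0$, $\Phi_{t_c}$ has more than one global maximiser.

This is the regime $T_K<T<T_{\rm tri}$ of [1], where numerically $T_K\approx0.652$, and $T_{\rm tri}\approx0.741$ for diffusion and $0.759$ for pinning. Lemma 1 shows that the regime is nonempty and that $\Phi_{t_c}$ has exactly two maximisers $q_-<q_+$.

## III. Properties of Bayes-optimal denoising

On $\mathbb Z^d$, let $\chi(t)=N^{-1}\mathbb E\|\mathbb E[x_0^*\mid J,y]\|^2$, so that the optimal squared error per spin is $1-\chi$. We use three variants.

- In $\chi_r$ we condition on all of $J$, but on $y$ only in the $\ell_\infty$ ball $B_r$.
- In $\chi_r^{\rm w}$ we also reveal $x^*$ outside $B_r$. This is the point-to-set overlap.
- $\chi^{(n)}$ is the analogue of $\chi$ on the torus.

All are nondecreasing in $t$, and $\chi_r\le\chi\le\chi^{\rm w}_r$. The functions $\chi_r$ and $\chi^{\rm w}_r$ are continuous. Since $\chi_r\uparrow\chi$, the function $\chi$ is left-continuous.

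Let $e_r(t)$ be the optimal loss per spin with window $B_r$: half the squared error for diffusion, and the conditional entropy for pinning. The *excess loss* is
$$\mathcal L(r)=\int_0^\infty\big(e_r(t)-e_\infty(t)\big)\,dt\ \ge\ \frac12\int_0^\infty\big(\chi(t)-\chi_r(t)\big)\,dt. \tag{1}$$
The inequality is an equality for diffusion and is Pinsker's inequality for pinning. In a finite system, this loss is the relative entropy per spin between the exact and the windowed generative processes. For pinning, it is also the relative entropy between the outputs, averaged over the random order of the spins.

On the torus we allow a *profile* $\mathbf t=(t_v)$. We also allow a *probe*, which is an additional diffusion observation of every spin with parameter $s\in[0,1]$. Set
$$L_e(M)=e^{\sqrt{\kappa N}\langle J^e,M\rangle-\kappa N|M|^2/2}.$$
Let $L_v$ be $e^{H_v}$ times the channel likelihood, which is $e^{y_v\cdot x_v-t_vN/2}$ or $\prod_{i\text{ pinned}}2\cdot\mathbf 1\{x_{v,i}=x^*_{v,i}\}$. Define
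$$Z=2^{-NV}\sum_x\prod_vL_v(x_v)\prod_eL_e(X_e(x)).$$
Let $Z_s$ include the probe likelihood. Put $F(\mathbf t,s)=\mathbb E\log Z_s$ and $F(\mathbf t)=F(\mathbf t,0)$. We need four standard facts.

**(P1)** We have $0\le\partial F/\partial t_v\le N$, and $\partial_sF$ is $NV/2$ times the mean overlap.

**(P2)** $F$ is supermodular in $\mathbf t$. Indeed, it is a sum of one-site terms minus $I(x^*;y\mid J)$, and information is submodular in conditionally independent observations.

**(P3)** Overlaps at $(\mathbf t,s)$ are at most those at $(\mathbf t+s,0)$. For diffusion they are equal. For pinning, the derivative of $\mathbb E\langle x_i\rangle^2$ in $s$ is $\sum_j\mathbb E\,\mathrm{Cov}(x_i,x_j)^2$. Its derivative in $t$ has each term divided by $\mathrm{Var}(x_j)\le1$.

**(P4)** For $s>0$ and $r\ge1$,
$$\chi^{\rm w}_r(t)\le\chi_r(t+s)+\frac{4d}{sr},\qquad \mathcal L(r)\le\frac{2d}{r}. \tag{2}$$
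This is the argument of [2]. Observe only a cube $\Lambda$ of side $r+1$. By the Markov property, revealing $x^*$ outside $\Lambda$ lowers the information in any further observation of $\Lambda$ by at most $N|\partial\Lambda|\log2$. Applied to a probe, together with (P3) and the I-MMSE formula, this gives the first bound. Applied to the whole observation path, whose information is the integrated loss, it gives the second. Both arguments apply to any finite-range model with finitely many spin values.

## IV. Phase diagram of the tilted and pinning measures

Fix $d\ge3$, one of the channels, and a temperature satisfying Assumption 1. Fix $\alpha>0$ small enough in terms of $d$ and $T$. For every small $\delta>0$ there is $\kappa_0>0$ such that the following three theorems hold when $0<\kappa<\kappa_0$ and $N\ge N_0(\delta,\kappa)$.

**Theorem 1.** Almost surely, $P_0$ has a unique Gibbs measure on $\mathbb Z^d$. On each torus it has an exact sampler whose output at $v$ is determined by the couplings and independent seeds within a random distance of $v$. This distance exceeds $r$ with probability at most $Ce^{-r}$, uniformly in $n$, where the probability is over couplings and seeds.

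**Theorem 2.** There is $t_*$ with $|t_*-t_c|\le\delta$ such that
$$\chi(t)\le q_-+\delta\quad(t\le t_*),\qquad \chi(t)\ge q_+-\delta\quad(t>t_*).$$
At $t_*$, the decomposition of the posterior into extremal Gibbs measures almost surely has no atom.

**Theorem 3.** There are $c,C>0$ such that, for all large $r$,
$$\chi_r(t_*+c/r)\le q_-+\delta,\qquad \chi_r(t_*+C/r)\ge q_+-\delta,$$
$$\chi_r^{\rm w}(t_*-c/r)\ge q_+-\delta,\qquad \chi^{\rm w}_r(t_*-C/r)\le q_-+\delta .$$
Moreover, $c/r\le\mathcal L(r)\le2d/r$.

To prove these, we label each site $+$ or $-$ according to the overlap between $x^*$ and a posterior sample. Suppose that $\chi$ climbs from near $q_-$ to near $q_+$ over an interval of length $w>0$. A Peierls estimate shows that large interfaces have density $O(w/\kappa)$. Exchanging domains between two independent systems then shows that $\chi$ climbs much faster than assumed. Both steps join independent systems along a set that depends on the disorder. The sampler of Theorem 1 makes this possible without planting, because we can join its independent inputs instead.

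## Conclusion

The first-order transition of [1] can survive in three dimensions, for an unplanted target that is easy to sample. For a denoiser with window $r$, the hard phase becomes an interval of noise levels of width of order $1/r$.

Our lower bounds concern the window and the loss, not running time. The ten-spin form of the coupling is used in Lemma 3, and we do not treat pair couplings between sites. We also prove nothing about a Kauzmann transition of $P_0$ itself.

# Appendices

Constants $C,c$ depend only on $d$, $T$, $\alpha$ and the channel, unless stated otherwise. We choose $\delta$ small and set $\epsilon=\delta^3$. We then choose $\kappa\le\alpha/4$ small, and finally $N$ large. It suffices to prove the theorems with $C\delta$ in place of $\delta$. From now on, $x$ denotes a posterior sample when it is not a summation variable.

## Appendix A: A single site

**Lemma 1.** For $t>0$, $\Phi_t$ has at most two local maxima. Under Assumption 1, the global maximisers of $\Phi_t$ tend to $q_\pm$ as $t\to t_c^\pm$. The assumption holds on a nonempty interval of temperatures.

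*Proof.* Let $\phi=2\psi'$. Then $\phi'(h)=e^{-h/2}\mathbb E\,\mathrm{sech}^3(\sqrt hz)$, and
$$\frac{d}{dh}\log\big(\sqrt h\,\phi'(h)\big)=-\frac12+\frac1{2h}\frac{\mathbb E\,z^2\,\mathrm{sech}^3(\sqrt hz)}{\mathbb E\,\mathrm{sech}^3(\sqrt hz)} .$$
The last ratio decreases in $h$, because $\partial_h\log\mathrm{sech}(\sqrt hz)$ decreases in $|z|$. So $\sqrt h\phi'(h)$ is strictly log-concave. Since $\sqrt{h/(t+h)}$ is log-concave, $\sqrt h\phi'(t+h)$ is strictly log-concave too.

We have $\Phi_t'(q)=3\lambda q(g(q)-q)$, where $g(q)$ is $\phi(t+3\lambda q^2)$ or $\theta+(1-\theta)\phi(3\lambda q^2)$. The derivative $g'$ is strictly unimodal, so $g(q)-q$ has at most three zeros. As $g(0)>0$ and $g(1)<1$, the first claim follows. The second follows from continuity and the fact that $\partial_t\Phi_t(q)$ is strictly increasing in $q$.

Finally, $\phi(h)\le h$ gives $\Phi_0(q)<0$ for $0<q<4/(9\lambda)$, while $\Phi_0(1)>0$ for large $\lambda$. So there is a least $\lambda_K$ at which $\Phi_0$ has a positive maximiser. At $\lambda_K$ and small $t>0$, the maximisers lie away from $0$. For $\lambda$ slightly below $\lambda_K$, they must therefore jump away from a neighbourhood of $0$ at some small positive time. ∎

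Consider an isolated site, and let $Z_\circ=2^{-N}\sum_xe^{H(x)-\lambda N/2}$. The *planted law* has density $Z_\circ$ with respect to the true law. It has the same posterior.

**Lemma 2.** Let $t_0\ge0$ and $\epsilon'>0$. Under the planted law, the probability that $R(x,x^*)$ is farther than $\epsilon'$ from $\arg\max\Phi_{t_0}$ is exponentially small in $N$, uniformly for $t$ near $t_0$.

*Proof.* We use the interpolation of [18], with an extra step for negative overlaps. Fix $q\ge r_0>0$. At time $u\in[0,1]$, replace $\lambda$ by $u\lambda$ and add a diffusion observation with parameter $3(1-u)\lambda q^2$. Let $Z(u)$ be the normalised partition function. Let $Z_q(u)$ include the weight $\exp(-3u\lambda N(R(x,x^*)-q)^2)$.

Both log-partition functions deviate from their means by order $N$ only with exponentially small probability. To see this, gauge $x^*$ to $\mathbf 1$ and use Gaussian concentration given the pins. One pin changes the conditional mean by $O(1)$, since deleting all terms that contain one spin does so.

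Let $\mathcal M(x)$ be the likelihood of the two interpolated observations, and $\langle\cdot\rangle_0$ the posterior without them. Then $\mathbb E\langle\mathcal M\rangle_0^{-1}=1$, and $\mathbb E[\mathcal M(x)\mid x^*]\le e^{-\lambda Nq^3}$ when $R(x,x^*)\le-q$. By Cauchy–Schwarz,
$$\mathbb P(R\le-q)\le\mathbb E\langle\mathbf 1\{R\le-q\}\rangle^{1/2}\le e^{-\lambda Nq^3/2}. \tag{3}$$

Let $f(u)=N^{-1}\mathbb E\log Z(u)-(1-u)\lambda q^3$, and define $f_q$ likewise. Both equal $\Phi_t(q)$ at $u=0$. Put $\Delta(R)=(R-q)^2(R+2q)$, which is at most $3(R-q)^2$. Gaussian integration by parts, with the Nishimori identity for $f$, gives
$$f'=\tfrac\lambda2\mathbb E\langle\Delta(R_{12})\rangle,\qquad f_q'\le-\tfrac\lambda2\mathbb E\langle\Delta(R_{12})\rangle_q .$$
By (3), $f'\ge-o(1)$. As $q>0$ is arbitrary, $f(1)\ge\max\Phi_t-o(1)$.

Set $c_1=\lambda r_0^3/8$. Whenever $f-f_q\le c_1$, we have $(Z/Z_q)^2\le e^{3c_1N}$ with high probability. Then (3) gives $f_q'\le o(1)$. Either $f-f_q$ stays below $c_1$, or it reaches $c_1$ and cannot later fall below $c_1-o(1)$. Hence
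$$f(1)-f_q(1)\ge\min\{c_1,\ \max\Phi_t-\Phi_t(q)\}-o(1).$$
Since $\langle\mathbf 1\{R=q\}\rangle\le Z_q/Z$, a union bound handles all overlaps $q\ge r_0$.

If $0$ maximises $\Phi_{t_0}$, take $r_0=\epsilon'$ and use (3) for the remaining overlaps. Otherwise take $r_0$ small. Averaged over the tensor noise, the part of $Z(1)$ with $R\le r_0$ is at most $e^{\lambda Nr_0^3}$ times the partition function without the tensor. The latter has exponential rate $\Phi_t(0)<\max\Phi_t$. ∎

Let $\mu_v\propto e^{H_v}$. Let $\rho_v$ be the density of the $2dK$ port variables under $\mu_v$, relative to the uniform law.

**Lemma 3.** Events that are exponentially rare under the planted law are exponentially rare under the true law. For small $\alpha$, $\|\rho_v-1\|_\infty\to0$ in probability.

*Proof.* Take $r_0=1/(8\lambda)$. If $\bar R$ is a mean of $N$ independent signs, then
$$\mathbb E\,Z_\circ^2\langle|R_{12}|^k\mathbf 1\{|R_{12}|\le r_0\}\rangle=\mathbb E\big[|\bar R|^ke^{\lambda N\bar R^3};|\bar R|\le r_0\big].$$
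This tends to $1$ for $k=0$, and is at most $(Ck/N)^{k/2}$ for $k\ge1$.

Let $\mathcal A$ be the event $\langle\mathbf 1\{|R_{12}|>r_0\}\rangle\le e^{-cN}$. Lemma 2 at $t=0$ gives $\mathbb E[Z_\circ;\mathcal A]\to1$. Thus $Z_\circ\mathbf 1_{\mathcal A}\to1$ in $L^2$. By Gaussian concentration, $Z_\circ\le e^{-hN}$ is exponentially rare for each $h>0$. This gives the first claim.

On $\mathcal A'=\mathcal A\cap\{Z_\circ\ge1/2\}$ we get $\mathbb E[\langle|R_{12}|^k\rangle;\mathcal A']\le(Ck/N)^{k/2}$. The moment $\langle R_{12}^k\rangle$ is an average of squared correlations. By exchangeability, the same bound, with a larger $C$, holds for the squared correlation of any $k$ distinct spins. Summing the Fourier coefficients of $\rho_v$ gives
$$\mathbb E[\|\rho_v-1\|_\infty;\mathcal A']\le\sum_{k=1}^{2dK}\binom{2dK}{k}\Big(\frac{Ck}N\Big)^{5k/4}\le\sum_{k=1}^{2dK}\big(C\alpha(k/N)^{1/4}\big)^k .$$
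Here $C$ does not depend on $\alpha$, so the sum tends to $0$ for small $\alpha$. ∎

We next attach *centres* $m^\pm(x)\in[-1,1]^N$ to a configuration at a site. They may depend on that site's couplings, its observations and independent auxiliary randomness. The site has *type* $\sigma\in\{+,-\}$ if each pair $(b,b')$ among
$$(x,x^*),\quad(x,m^\sigma(x^*)),\quad(x^*,m^\sigma(x)),\quad(m^\sigma(x),m^\sigma(x)),\quad(m^\sigma(x^*),m^\sigma(x^*))$$
satisfies $|R(b,b')-q_\sigma|\le\epsilon$ and $|\mathsf p^e(b)\cdot\mathsf p^e(b')/K-q_\sigma^5|\le\epsilon$ in every direction $e$. Otherwise it has type $0$.

**Lemma 4.** There are $0<a<\min(\epsilon,t_c/2)$, a constant $c_0>0$ depending on $\epsilon$, and centres with the following property. On the lattice, for small $\kappa$, large $N$ and any profile in $[t_c-a,t_c+a]$,
$$\mathbb P(\sigma_v=0\text{ for all }v\in B)\le e^{-c_0N|B|}\quad\text{for every set }B.$$
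If $t_v=t_c\pm a/2$, then $\mathbb P(\sigma_v\ne\pm)\le e^{-c_0N}$.

*Proof.* First consider a planted isolated site. Below, "rare" means exponentially rare. Put $\epsilon_1=\epsilon/20$ and $\epsilon_2=\epsilon_1^2/100$. By Lemmas 1 and 2, for small $a$ and outside a rare event, $R(x,x^*)$ is within $\epsilon_2$ of $\{q_-,q_+\}$. At $t_c\pm a$ and $t_c\pm a/2$, it is within $\epsilon_2$ of $q_\pm$.

For $m^-$, degrade the observation to time $t_c-a$ and take the posterior mean. Its overlaps with itself and with $x^*$ are posterior averages of overlaps at that time. They are therefore within $2\epsilon_1$ of $q_-$ outside a rare event. The samples $x$ and $x^*$ are exchangeable, so the same holds for $x$.

Write $x\sim x'$ if $|R(x,x')-q_+|\le\epsilon_2$. Let $m^+(x)$ be the mean of the posterior conditioned on $\{x':x'\sim x\}$, or $0$ if this set is null. For three replicas, we claim that
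$$p=\mathbb P\big(x^0\sim x^1,\ x^0\sim x^2,\ R(x^1,x^2)<q_+-\epsilon_1\big)$$
is exponentially small. Take $k=\lceil1/\epsilon_2\rceil$ copies each of $x^0$ and $x^2$. By Jensen's inequality, used twice, all $k^2$ triples lie in the event with probability at least $p^{k^2}$. Suppose also that no overlap within either group exceeds $q_++\epsilon_2$. Then the group averages satisfy $\|\bar x^0-\bar x^2\|^2\le6\epsilon_2N$. This contradicts $R(x^1,\bar x^0-\bar x^2)>\epsilon_1-\epsilon_2$. So $p^{k^2}$ is bounded by the probability of a rare event.

Let $\varpi$ be the posterior mass of $\{x':x'\sim x^*\}$. Let $h$ be the probability that two samples from this conditioned posterior have overlap farther than $\epsilon_1$ from $q_+$. We have shown that $\mathbb E\varpi^2h$ is exponentially small, and hence so is $\mathbb E\varpi h$. By Markov's inequality and exchangeability, all five overlaps are within $2\epsilon_1$ of $q_+$ on $\{x\sim x^*\}$, outside a rare event.

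The construction is invariant in law under permutations of the spins. Under a uniform permutation, $\mathsf p^e(b)\cdot\mathsf p^e(b')/K$ has mean $R(b,b')^5+O(1/N)$, and a transposition changes it by at most $4/K$. Azuma's inequality gives the port conditions. Lemma 3 transfers these conclusions to the true isolated site.

On the lattice, let $H'$ be the sum of the edge terms meeting $B$. Relative to the system without them, the law of $(x^*,y,x)$ has density $e^{H'(x^*)+H'(x)}$ divided by two Gibbs averages of $e^{H'}$. Apply Jensen's inequality to both denominators and integrate over these edge couplings. This costs at most $e^{16d\kappa N|B|}$, which is absorbed when $\kappa$ is small. ∎

## Appendix B: The local sampler

Let $\mathsf p_e$ be the pair of ports on $e$, and let $\mu_e\propto e^{H_e}$ be the corresponding edge law. Under $P_0$, the ports have law proportional to $\prod_e\mu_e\prod_v\rho_v$. Given the ports, the sites are independent.

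Each site *owns* its $d$ edges in the positive directions. Let $\sqrt N\,G_v$ be the sum of the injective norm of $J^v$, the operator norms of the owned $J^e$, and the Euclidean norms of the Gaussian channel and probe noises at $v$. For a constant $G_0$, we have $\mathbb P(G_v>g)\le e^{-Ng}$ when $g\ge G_0$.

Let $Z_e$ be the uniform average of $L_e(X_e)$. It has mean one and, since $\kappa\le\alpha/4$, bounded second moment. Gaussian concentration then gives $Z_e\ge e^{-N^{3/4}}$ with high probability.

Call $v$ *good* if $\|\rho_v-1\|_\infty\le\xi$, $G_v\le G_0$, and $Z_e\ge e^{-N^{3/4}}$ on its owned edges. By Lemma 3, we can choose $\xi=\xi_N\to0$, with $\xi\ge1/N$, so that $v$ is good with probability at least $1-\xi$. Put $\pi_e=4\xi$ if both ends of $e$ are good, and $\pi_e=1$ otherwise. Given any other ports, the law of $\mathsf p_e$ is at least $(1-\pi_e)\mu_e$.

Open the edges independently with probabilities $\pi_e$. Let $\beta_e(r)$ be the probability that an open path starting with $e$ reaches distance $r$. Explore inwards from the boundary of the ball of radius $r$, as in [15], using the common minorant $(1-\pi_{e'})\mu_{e'}$ at each step. This couples all boundary conditions at once, so that they agree at $e$ with probability at least $1-\beta_e(r)$. The same holds when some ports inside the ball are fixed.

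Counting paths gives $\mathbb E\beta_e(r)\le\xi^{cr}$. It follows that the Gibbs measure is almost surely unique, that $(J,x^*,y)$ is mixing under translations, and that the torus laws converge locally. With (2), this yields
$$\chi(t)\le\liminf_n\chi^{(n)}(t)\le\limsup_n\chi^{(n)}(t)\le\chi(t+). \tag{4}$$

**The sampler.** Draw independent $\mathsf p^0_e\sim\mu_e$, and draw each $x^0_v$ from $\mu_v$ given these ports. Then visit the edges in a fixed order, using a decomposition by range as in [16].

Let $\nu_e$ be the target law of $\mathsf p_e$ given the earlier ports. Set $\nu_e^0=(1-\pi_e)\mu_e$. For $r\ge1$, let $\nu_e^r$ be the pointwise minimum, over boundary conditions at distance $r$, of the law given that boundary condition and the earlier ports inside. These subprobability measures increase to $\nu_e$ and have mass $|\nu_e^r|\ge1-\beta_e(r)$.

Draw a uniform $\mathsf u_e\in[0,1]$ and take the least $r$ with $\mathsf u_e\ge1-|\nu_e^r|$. If $r=0$, keep $\mathsf p_e^0$. Otherwise sample from the normalised difference $\nu_e^r-\nu_e^{r-1}$. Finally, set $x_v^*=x_v^0$ if all edges at $v$ were kept, and otherwise resample the site given its ports. The output has law $P_0$.

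**Independent inputs.** Let $\tilde J$ denote the couplings in the gauge of $x^0$: each coupling is multiplied by the value at $x^0$ of its monomial. Changing variables shows that $x^0$ is uniform, and that the $\tilde J^v$ and $\tilde J^e$ are independent of $x^0$ and of each other. Their densities relative to the Gaussian law are proportional to
$$\frac{e^{H_v(\mathbf 1)}}{\sum_{x:\text{ all ports equal }\mathbf 1}e^{H_v(x)}}\qquad\text{and}\qquad\frac{e^{H_e(\mathbf 1)}}{Z_e}.$$
Both functions are log-concave, so these laws satisfy Gaussian concentration.

Let the *input* $\zeta_v$ consist of $x_v^0$, the owned $\tilde J$, and all owned noises and seeds. The inputs are i.i.d., and they determine $(J,x^*,y)$.

For two independent inputs $\zeta,\zeta'$, the *splice* $\zeta^A$ equals $\zeta$ on $A$ and $\zeta'$ elsewhere. Define *marks* that record:

- whether $v$ is good in both inputs;
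- the value $\lceil\max(G_v,G'_v)\rceil$ if it is not;
- the values $\min(\mathsf u_e,\mathsf u_e')$.

Compute $\pi_e$ and $\beta_e$ from joint goodness. Put $\varrho_v=0$ if $v$ is jointly good and $\min(\mathsf u_e,\mathsf u'_e)\ge\pi_e$ on its owned edges. Otherwise let $\varrho_v$ be five plus the maximum of the recorded norm, if any, and the numbers $\min\{r:\beta_e(r)\le\min(\mathsf u_e,\mathsf u'_e)\}$ for its owned edges.

*Clusters* are the components of the union of the balls $B(v,\varrho_v)$ with $\varrho_v>0$. A cluster $\Gamma$ has size $m(\Gamma)=\operatorname{diam}\Gamma+\max_\Gamma\varrho$. Set $W_v=m(\Gamma)^{2d+2}$ on $\Gamma$, and $W_v=0$ outside clusters. Write $W(S)=\sum_{v\in S}W_v$.

**Lemma 5.** In every splice, $x^*=x^0$ outside the clusters, and $x^*$ on a cluster depends only on the inputs in that cluster. If $v$ lies in a cluster of size in $[m,2m)$, then an event $I_{v,m}$ occurs. This event depends only on marks within distance $Cm$ of $v$, and has probability at most $p_m=\xi^{cm}$.

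*Proof.* The first statement follows by induction along the edge order, since $\pi_e$ and $\beta_e$ are monotone in the set of bad sites.

The event $\{\varrho_v\ge r\}$ depends on marks in $B(v,r)$ for $r\ge5$, and has probability at most $\xi^{cr}$. Choose disjoint balls of a cluster greedily, largest first. Their triples cover the cluster. So there is a chain of disjoint balls, with consecutive triples touching, whose first triple contains $v$ and whose radii satisfy $\sum r_i\ge cm$. Let $I_{v,m}$ be the existence of such a chain within distance $Cm$. For given radii there are at most $\prod Cr_i^{2d}$ choices of centres, and the events for disjoint balls are independent. Summing proves the bound. ∎

This completes the proof of Theorem 1. Note also that changing all the data on $\Gamma$, consistently with the marks, changes $\log Z_s$ by at most $CNm(\Gamma)^{d+1}$.

## Appendix C: Splicing along a random set

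Let $\ell$ be a power of two. An *$\ell$-skeleton* is a set $U$ whose components, under $\ell_\infty$ adjacency, all have diameter at least $\ell$. It *carries* $A$ if it contains both ends of every edge of the edge boundary $\partial A$.

To $U$ we associate the least dyadic $b\ge\max(|U|/V,\ell^{-d-1})$. The number of possible values of $b$ does not depend on $n$. For a random skeleton $U$, we write $\mathcal N$ for any error bounded by
$$o(N)\big(\mathbb E|U|+\ell^{-d-1}V\big)+o(V).$$
Here $o(N)$ is uniform in $\ell$ and the profiles, and $o(V)$ refers to $n\to\infty$.

For $0\le k\le k_0=\log_2(1/b)$, let $A_k$ be the union of the dyadic $2^k$-cubes that are at least half filled by $A$. Set $A_{k_0+1}=\varnothing$ and $S_k=A_k\triangle A_{k+1}$. The next lemma adapts [13], and is where we need $d\ge3$.

**Lemma 6.** Consider $\ell$-skeletons with at most $bV$ sites, and the sets they carry.

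(i) For $2^j\le\ell$, each skeleton meets at most $CbV2^{-j}$ dyadic $2^j$-cubes. There are at most $\exp(CbV(j+1)2^{-j})$ possible collections of such cubes.

(ii) $S_k$ is contained in an $\ell$-skeleton with at most $C2^kbV$ sites. There are at most $\exp(CbV(k+1)4^{-k})$ possible pairs $(A_k,A_{k+1})$.

*Proof.* Each cube meeting $U$ has at least $2^{j-1}$ sites of $U$ within distance $2^j$. This bounds the number of cubes. Choosing those of side $\ell$ costs entropy $CbV\ell^{-1}\log(e/b)$, and $\log(e/b)\le C\log2\ell$. Each refinement costs $2^d$ bits per cube. This proves (i).

For $k<k_0$, a $2^{k+1}$-cube meeting $S_k$ has one child in $A_k$ and another outside it. By isoperimetry, it contains at least $c2^{k(d-1)}$ edges of $\partial A$. There are therefore at most $CbV2^{-k(d-1)}\le CbV4^{-k}$ such cubes. Their union with $U$ is the required skeleton.

If $4^{k+1}\le\ell$, first specify the $4^{k+1}$-cubes meeting $U$, and then choose $S_k$ inside them. Otherwise choose $S_k$ among all $2^k$-cubes, using $\log(e/b)\le C(k+1)$. In both cases the entropy is at most $CbV(k+1)4^{-k}$. At $k=k_0$, use the whole torus and $V2^{-dk_0}\le bV4^{-k_0}$. Finally, $(A_k,A_{k+1})$ is determined by $(S_j)_{j\ge k}$. ∎

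We repeatedly use the following fact. If $\mathbb Ee^{\Xi_i}\le1$ for $1\le i\le M$, then
$$\mathbb E\big(\max_i\Xi_i-\log M\big)_+\le1. \tag{5}$$

**Lemma 7.** There is a sequence $\iota=\iota_N\to0$ with the following property. For each $\ell$, there is a function $\mathcal R$ of the marks such that $\mathbb E\mathcal R\le\iota\ell^{-d-1}V+o(V)$ and every $\ell$-skeleton satisfies $W(U)\le\iota|U|+\mathcal R$.

*Proof.* This is a greedy lattice animal estimate in the manner of [17]. We have $W_v\le C\sum_mm^{2d+2}\mathbf 1_{I_{v,m}}$, summed over dyadic $m$. Let $\ell_m$ be the largest power of two not exceeding $p_m^{-1/(2d+2)}$.

If $\ell_m>\ell$, put the contribution of the whole torus into $\mathcal R$, using $p_m\le p_m^{1/2}\ell^{-d-1}$.

Otherwise, let $Q$ be the union of the $\ell_m$-cubes meeting $U$. For fixed $Q$, splitting the sites into independent classes gives
$$\mathbb E\exp\Big((Cm)^{-d}\sum_{v\in Q}\mathbf 1_{I_{v,m}}\Big)\le e^{2p_m|Q|}.$$
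By Lemma 6(i) and (5), the sum is at most $Cm^d\ell_m^{-1/2}bV$ for all such $Q$, up to an excess of mean $o(V)$.

Both $\sum_mm^{3d+2}\ell_m^{-1/2}$ and $\sum_mm^{2d+2}p_m^{1/2}$ tend to zero as $N\to\infty$. ∎

From now on, profiles lie in $[t_c-a,t_c+a]$, and are spliced together with the inputs.

**Proposition 8.** Suppose that the two profiles differ by at most $2w$ at each site. Let $A$ be carried by an $\ell$-skeleton $U$, where $(A,U)$ may depend arbitrarily on the inputs. Then
$$\mathbb E\log Z_s(\zeta^A)\le\mathbb E\log Z_s(\zeta')+CwNV+\mathcal N .$$

*Proof.* Take deterministic sets $A',A''$ and put $S=A'\triangle A''$. Condition on the marks and on both inputs outside $S$. The pairs $(\zeta_v,\zeta_v')$ in $S$ remain independent, and each is exchangeable. We claim that $\log Z_s(\zeta^{A'})-\log Z_s(\zeta^{A''})$ is sub-Gaussian, with
$$\text{mean at most }CwN(|S|+W(S)),\qquad\text{variance proxy }C\big(N^{3/2}|S|+N^2W(S)\big). \tag{6}$$

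*Variance.* It suffices to vary one input at a time, since the variance proxies then add by the martingale argument. At a cluster site, the oscillation is at most $CN\sqrt{W_v}$.

At any other site, $x^*=x^0$ and the input affects no cluster. By gauge invariance, $x_v^0$ is irrelevant. The function $\log Z_s$ is $C\sqrt N$-Lipschitz in $\tilde J$ and the Gaussian noises. Their law satisfies Gaussian concentration and is conditioned on an event of probability at least $1/2$. They contribute $CN$.

The site and its neighbours are good, so changing $k$ spins changes the Hamiltonian by at most $C\sqrt{kN}$. Changing $k$ pins therefore changes $\log Z_s$ by at most $C\sqrt{kN}$. Concentration in Hamming distance gives tails $C\exp(-cu^4/N^3)$, which contribute $CN^{3/2}$.

*Mean.* By exchangeability, the mean vanishes for equal profiles. It remains to bound the derivative in $t_v$ by $CN(1+W_v)$. For diffusion this holds pathwise. For pinning, the derivative after averaging over pins is a sum of terms $\log(2\langle\mathbf 1\{x_i=x_i^*\}\rangle)$. Each lies between $-\langle|\Delta_iH|\rangle$ and $\log2$, where $\Delta_iH$ is the energy change on flipping spin $i$. The norm bounds give $\sum_i|\Delta_iH|\le CN(1+W_v)$. This proves (6).

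*Chaining.* Telescope along $A_0=A,\dots,A_{k_0+1}=\varnothing$, and assume $\iota\ge N^{-1/2}$. By Lemmas 6 and 7, the conditional means sum to at most $CwN(V+\mathcal R\log2\ell)$, whose expectation is at most $CwNV+o(V)$. The sub-Gaussian maximal inequality bounds the centred terms, for all $A$ with a given $b$, by
$$CN\sum_k\sqrt{(\iota2^kbV+\mathcal R)\,bV(k+1)4^{-k}}\le CN\big(\sqrt\iota\,bV+\mathcal R/\sqrt\iota\big).$$
For each $b$ and $k$, the excess over this bound has mean $O(N\sqrt V)$. Taking expectations completes the proof. ∎

## Appendix D: Cutting and gluing

Fix an edge set $\mathcal E$, labels $g_v\in\{+,-\}$, and $s\in[0,1]$. Define
$$\mathcal P(x)=3N\sum_v(\kappa\deg_{\mathcal E}v+s)\,\mathbf 1\{\sigma_v(x)\ne g_v\},\qquad \mathcal B=\frac{\kappa N}2\sum_{uv\in\mathcal E}q_{g_u}^5q_{g_v}^5,$$
$$\hat Z=2^{-NV}\sum_xe^{-\mathcal P(x)}\prod_vL_v(x_v)\prod_{e\notin\mathcal E}L_e(X_e(x)).$$

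**Lemma 9.** If $x$ is a posterior sample without the probe, then
$$\log Z\le\log\hat Z+\mathcal B+2\mathcal P(x)+\mathrm{Err}, \tag{7}$$
$$\log Z_s\ge\log\hat Z+\mathcal B+\frac{sN}2\sum_vq_{g_v}-\mathrm{Err}. \tag{8}$$
In each case there is a variable $\Xi$ with $\mathbb Ee^\Xi\le1$ such that
$$\mathrm{Err}\le C\epsilon N(\kappa|\mathcal E|+sV)+\frac C\epsilon\Big(\Xi_++N^{3/4}|\mathcal E|+N\sum_{uv\in\mathcal E}(W_u+W_v)\Big).$$

*Proof.* We first plant only the edges of $\mathcal E$. Let $e^{-\Theta}$ be the ratio of the target partition functions with and without the factors $L_e$, $e\in\mathcal E$. Under $\tilde{\mathbb P}=e^{-\Theta}\mathbb P$, the posterior is unchanged and
$$J^e=\sqrt{\kappa N}X_e(x^*)+\Omega^e\qquad(e\in\mathcal E),$$
where the $\Omega^e$ are Gaussian and independent of the other data.

Add these edges one at a time. An edge with good endpoints multiplies the target partition function by at least $Z_e/2$. Any other edge multiplies it by at least $e^{-CN(W_u+W_v)}$. Hence
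$$\Theta\le2N^{3/4}|\mathcal E|+CN\sum_{uv\in\mathcal E}(W_u+W_v). \tag{9}$$

*Cutting.* Write $X=X_e(x)$ and $X^*=X_e(x^*)$. Let $M_e$ be $X_e$ evaluated at the centres $m^{g_v}(x_v^*)$. Then
$$\tilde{\mathbb E}_{\Omega^e}\Big[L_e(X)e^{-\sqrt{\kappa N}\langle\Omega^e,M_e\rangle}\Big]=\exp\Big(\kappa N\big[\langle X,X^*\rangle-\langle X,M_e\rangle+\tfrac12|M_e|^2\big]\Big).$$
If both types match their labels, the bracket is at most $\frac12q_{g_u}^5q_{g_v}^5+5\epsilon$. It is always at most $5/2$. With $\mathcal G=\sqrt{\kappa N}\sum_e\langle\Omega^e,M_e\rangle$, it follows that
$$\tilde{\mathbb E}\exp\big(\log Z-\log\hat Z-\mathcal B-2\mathcal P(x)-5\epsilon\kappa N|\mathcal E|-\mathcal G\big)\le1.$$

*Gluing.* Define $Q$ like $Z_s$, but evaluate the factors on $\mathcal E$ and the probe likelihoods at the centres $m^{g_v}(x_v)$. Here the probe likelihood at $m$ is $e^{y'\cdot m-s\|m\|^2/2}$. Each replaced factor is still a normalised Gaussian likelihood. So $Q/Z_s$ is a ratio of probability densities for the observations, and $\tilde{\mathbb E}[Q/Z_s]\le1$.

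Apart from its linear noise term, the logarithm of a replaced edge factor is at least $\kappa N(\frac12q_{g_u}^5q_{g_v}^5-3\epsilon)$ when the types match. It is always at least $-\frac32\kappa N$. For a probe factor, the corresponding bounds are $sN(\frac12q_{g_v}-2\epsilon)$ and $-\frac32sN$. Jensen's inequality for the measure defined by $\hat Z$ gives
$$\log Q\ge\log\hat Z+\mathcal B+\frac{sN}2\sum_vq_{g_v}-3\epsilon N(\kappa|\mathcal E|+sV)-\mathcal G',$$
where $\mathcal G'$ is linear in $\Omega$ and the probe noise.

Each of $\mathcal G$ and $\mathcal G'$ is conditionally a centred Gaussian, with variance at most $\mathcal V=N(\kappa|\mathcal E|+sV)$. Thus $\tilde{\mathbb E}e^{\epsilon\mathcal G-\epsilon^2\mathcal V/2}\le1$, and likewise for $\mathcal G'$. Finally, $\tilde{\mathbb E}e^{\Xi}\le1$ means $\mathbb Ee^{\Xi-\Theta}\le1$. Use (9), and combine the resulting variables by taking their maximum minus $\log2$. If $\mathcal E$ is empty the same argument applies, and the additive $\log 2$ is avoided by taking a convex combination of the variables instead. ∎

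We use Lemma 9 in two ways.

- For deterministic $\mathcal E$ and $s=0$, we may take $\mathbb E\,\mathrm{Err}\le C\epsilon\kappa N|\mathcal E|$.
- Suppose that $\mathcal E=\partial A$, and that $A$ and $\{g=+\}$ are carried by a random skeleton $U$. For given $b$ there are at most $e^{CbV}$ choices of $(U,A,g)$. By (5) and Lemma 7,
$$\mathbb E\,\mathrm{Err}\le C\epsilon N(\kappa\mathbb E|U|+sV)+\mathcal N. \tag{10}$$

The second bound also holds for the system built from $\zeta^A$, because that system has the correct law for each fixed $A$. By Lemma 4, the number $n_0(U)$ of type-$0$ sites in a fixed $U$ satisfies $\mathbb Ee^{c_0Nn_0(U)}\le2^{|U|}$. So, for random $U$, $N\,\mathbb En_0(U)$ is also absorbed in $\mathcal N$.

When $\mathcal E=\partial A$, $\hat Z$ factorises over $A$ and $A^c$. For $s=0$, let $\hat Z^\pm(A)$ be the factor over $A$ with constant label $\pm$. Let $\hat F^\pm_t(A)$ be its expected logarithm at constant parameter $t$. Put
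$$b_{\sigma\sigma'}=\tfrac12\kappa Nq_\sigma^5q_{\sigma'}^5,\qquad\tau=\tfrac14\kappa N(q_+^5-q_-^5)^2 .$$

**Proposition 10.** For every deterministic $A$ and all $t_-\le t_+$ in $[t_c-a,t_c+a]$,
$$\hat F^+_{t_+}(A)+\hat F^-_{t_-}(A^c)+b_{+-}|\partial A|\le F(t_+)-(\tau-C\epsilon\kappa N)|\partial A| .$$

*Proof.* A translation-invariant supermodular set function $\mathcal F$ satisfies
$$\mathcal F(A)\le\vartheta\,\mathcal F(\text{torus})+(1-\vartheta)\mathcal F(\varnothing),\qquad\vartheta=|A|/V. \tag{11}$$
To see this, order the sites, bound each increment within $A$ by the increment after all earlier sites, and average over translates of $A$.

Write $F(t|t')$ for $F$ with parameter $t$ on $A$ and $t'$ elsewhere. By (P2) and (11), it is at most $\vartheta F(t)+(1-\vartheta)F(t')$.

We improve this for $\bar t=t_c+a/2$ and $\underline t=t_c-a/2$. Regard $F(\bar t|\underline t)$ as a function of $A$, and consider its second difference at adjacent sites $u,v$. Apply (7) and (8) to all edges meeting $\{u,v\}$, with labels $+$ on $A$ and $-$ elsewhere. The expected penalty is exponentially small by Lemma 4. The second difference of $\mathbb E\log\hat Z$ vanishes, since $u$ and $v$ are now isolated. That of $\mathcal B$ is $2\tau$.

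The second difference of $|\partial A|$ is $-2$ at adjacent pairs and $0$ at other pairs. So $F(\bar t|\underline t)+(\tau-C\epsilon\kappa N)|\partial A|$ is supermodular, and (11) applies to it.

Up to errors $C\epsilon\kappa N|\partial A|$, Lemma 9 gives
$$\begin{aligned}
\hat F^+_{t_+}(A)+\hat F^+_{\bar t}(A^c)+b_{++}|\partial A|&\le F(t_+|\bar t),\\
\hat F^-_{\underline t}(A)+\hat F^-_{t_-}(A^c)+b_{--}|\partial A|&\le F(\underline t|t_-),\\
\hat F^+_{\bar t}(A)+\hat F^-_{\underline t}(A^c)+b_{+-}|\partial A|&\le F(\bar t|\underline t),\\
F(\bar t)&\le\hat F^+_{\bar t}(A)+\hat F^+_{\bar t}(A^c)+b_{++}|\partial A|,\\
F(\underline t)&\le\hat F^-_{\underline t}(A)+\hat F^-_{\underline t}(A^c)+b_{--}|\partial A| .
\end{aligned}$$
Add these and apply the bounds from (11). The terms $F(\bar t)$ and $F(\underline t)$ cancel, and $F(t_-)\le F(t_+)$. ∎

## Appendix E: Proofs of Theorems 2 and 3

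### 1. Large interfaces are rare

Let $\eta_v=\mathbf 1\{\sigma_v=+\}$. *Contours* are the $\ell_\infty$ components of the set of endpoints of edges across which $\eta$ changes. Let $U_\ell$ be the union of the contours of diameter at least $\ell$.

We erase the smaller contours as follows. The restriction of $\nabla\eta$ to a small contour $\Gamma$ sums to zero around every plaquette. It is therefore the gradient of an integer function $\varphi_\Gamma$ that vanishes outside the bounding box of $\Gamma$. This function is constant on each large contour. It vanishes there, because a large contour does not fit in the box. Put
$$D_\ell=\Big\{\eta-\sum_\Gamma\varphi_\Gamma\ge1\Big\},$$
and let $g$ be $+$ on $D_\ell$ and $-$ elsewhere.

Then $\partial D_\ell$ consists exactly of the interface edges of the large contours, so $|U_\ell|\le2|\partial D_\ell|$. Also, $\mathbf 1_{D_\ell}=\eta$ on $U_\ell$ and outside the bounding boxes of small contours.

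**Proposition 11.** Let $t_\pm\in[t_c-a,t_c+a]$ with $t_+-t_-=2w>0$. Suppose that, for large $n$, $\chi^{(n)}(t_-)\le q_-+2\delta$ and $\chi^{(n)}(t_+)\ge q_+-2\delta$. Let $\ell$ be the least power of two with $\epsilon\ell^{-d-1}\le w/\kappa$. Then, for every profile in $[t_-,t_+]$,
$$\mathbb E|U_\ell|\le\frac{Cw}\kappa V+o(V),\qquad\mathbb E\,\#\{v:\sigma_v\ne g_v\}\le C\epsilon V+o(V).$$

*Proof.* First let $\ell$ be arbitrary, and write $D=D_\ell$. On $\partial D$, only type-$0$ sites incur a penalty. By (7) and (10),
$$F(\mathbf t)\le\mathbb E\big[\log\hat Z^+(D)+\log\hat Z^-(D^c)+(b_{+-}+C\epsilon\kappa N)|\partial D|\big]+\mathcal N. \tag{12}$$

Keep the inputs on $D$, and use an independent system at parameter $t_+$ on $D^c$. By Lemma 5, the output changes only on clusters that meet $\partial D$. The logarithms of the two factors of $\hat Z$ therefore change by at most $CNW(U_\ell)$. By (8), Lemma 7, Proposition 8 and independence,
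$$\mathbb E\big[\log\hat Z^+(D)+\hat F^+_{t_+}(D^c)+(b_{++}-C\epsilon\kappa N)|\partial D|\big]\le F(t_+)+CwNV+\mathcal N .$$

At $t_+$, the hypothesis and Lemma 4 give $\mathbb P(\sigma_v\ne+)\le C\delta$. So, by (7), every deterministic $A$ satisfies
$$F(t_+)\le\hat F^+_{t_+}(A)+\hat F^+_{t_+}(A^c)+(b_{++}+C\delta\kappa N)|\partial A| .$$
Together these give
$$\mathbb E\log\hat Z^+(D)\le\mathbb E\hat F^+_{t_+}(D)+C\delta\kappa N\,\mathbb E|\partial D|+CwNV+\mathcal N .$$
The same argument compares $\log\hat Z^-(D^c)$ with $\hat F^-_{t_-}(D^c)$.

Insert both bounds in (12), and use Proposition 10 and (P1). We get
$$(\tau-C\delta\kappa N)\,\mathbb E|\partial D|\le CwNV+\mathcal N .$$
Hence, for every dyadic $\ell$,
$$\mathbb E|U_\ell|\le(Cw/\kappa+\epsilon\ell^{-d-1})V+o(V).$$
At the specified $\ell$, this is the first claim. At each smaller dyadic $\ell'$, the bound is at most $C\epsilon\ell'^{-d-1}V+o(V)$. The bounding boxes of the erased contours thus have expected total volume at most
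$$\sum_{\ell'<\ell}(2\ell')^d\,\mathbb E|U_{\ell'}|\le C\epsilon V+o(V).$$
Type-$0$ sites contribute at most $e^{-c_0N}V$. ∎

### 2. The overlap jumps

Let $I=\{t:q_-+\delta<\chi(t)<q_+-\delta\}$. By Lemma 4 and (4), this interval lies in $[t_c-a/2,t_c+a/2]$. Suppose that its length $w$ is positive. Then Proposition 11 applies, with $t_\pm$ at distance $w/2$ beyond its ends.

Put $k=\lceil8/\delta\rceil$ and $s=w/(2k+4)$. Dividing $I$ into $k+2$ equal parts, we find $[t,t+2s]$ in its interior with $\chi(t+2s)-\chi(t)\le\delta/8$.

Take two independent systems at $t$, with cleaned sets $D,D'$ and labels $g,g'$. Let $A=D'\setminus D$ and $U=U_\ell\cup U'_\ell$. Then $\mathbb E|U|\le CwV/\kappa+o(V)$. By the choice of $\ell$, we also have $\mathcal N\le\epsilon wNV+o(V)$.

Apply (7) to both systems, with $\mathcal E=\partial A$ and this $s$. Note that $\partial A\subset\partial D\cup\partial D'$. On a system's own contours, only type-$0$ sites are penalised. On the other system's contours, independence and translation invariance give mismatch probability at most $C\epsilon+o(1)$. The same bound holds in the bulk. The total expected penalty is therefore at most $C\epsilon wNV+o(V)$.

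Now exchange the two inputs on $A$. This exchanges the factors of $\hat Z$ over $A$, up to an error $CNW(U)$ in their logarithms. The labels become $g\vee g'$ and $g\wedge g'$. By the rearrangement inequality, the sum of the two terms $\mathcal B$ does not decrease.

Apply (8) with the probe to the system labelled $g\vee g'$. Apply it without the probe to the other system, noting that dropping the bulk penalty increases $\hat Z$. Proposition 8, with equal profiles, now gives
$$2F(t)\le F(t,s)+F(t)-\frac{sNV}2\,\mathbb E\,q_{g_0\vee g'_0}+C\epsilon wNV+o(V).$$
By (P1) and (P3), $F(t,s)-F(t)\le\frac12sNV\chi^{(n)}(t+s)$.

Let $p=\mathbb P(g_0=+)$. Then $\chi^{(n)}(t)=\mathbb Eq_{g_0}+O(\epsilon)+o(1)$. Since $t$ is in the interior of $I$,
$$\mathbb Eq_{g_0\vee g_0'}-\mathbb Eq_{g_0}=p(1-p)(q_+-q_-)\ge\delta/2-C\epsilon-o(1).$$
Hence
$$\chi^{(n)}(t+s)-\chi^{(n)}(t)\ge\delta/2-C\epsilon w/s-o(1)\ge\delta/2-C\delta^2-o(1).$$
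By (4), the left side is at most $\delta/8+o(1)$, a contradiction. So $w=0$. Monotonicity and left-continuity of $\chi$ give the first part of Theorem 2.

### 3. A continuum of pure states

We use a reweighting argument in the spirit of Newman and Stein [19]. By continuity, $\chi_r^{\rm w}(t_*)\ge\chi(t_*+)$ for every $r$. The limit of $\chi_r^{\rm w}(t_*)$ is the mean squared magnetisation within the pure states of the posterior. It therefore exceeds $\chi(t_*)$.

The weight of the pure state containing $x^*$ is translation invariant, and hence almost surely constant. If it is positive, the posterior is almost surely a uniform mixture of a fixed finite number of pure states.

Remove the observation $y_i$ of one spin. In every pure state of the resulting posterior, both values of $x_i$ have positive probability. Restoring $y_i$ therefore preserves the atoms of the tail $\sigma$-field. It multiplies the weight $\omega_j$ of state $j$ by the mean likelihood of $y_i$ in that state.

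The new weights must be equal for almost every $y_i$. For either channel, the likelihoods span all functions of $x_i$. So $\omega_j\langle\mathbf 1\{x_i=\pm1\}\rangle_j$ does not depend on $j$. All pure states then have the same magnetisations, which contradicts the first paragraph. The constant weight is thus zero, and Theorem 2 follows. ∎

### 4. The size of the window

The two bounds at distance $C/r$ from $t_*$ follow from (2) and Theorem 2, with $C$ depending on $\delta$. For the other two, we may assume by monotonicity that $r$ is a power of two.

Choose a power of two $M$ with $2^{-d}\delta<(4/M)^d\le\delta$. Let $Q$ be a periodic array of cubes of side $4r$ and period $Mr$. Let $Q'$ be the set of sites whose $r$-ball lies in $Q$. Then $|Q|\le\delta V$ and $|Q'|\ge c\delta V$. Put
$$w=\frac{\kappa\delta^2}{Mr}.$$
Use the profile $\mathbf t$ equal to $t_*+w$ on $Q$ and $t_*-w$ elsewhere, and let $\bar\chi$ be its mean overlap. By (P1) and (P3),
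$$\tfrac14wNV\bar\chi\le F(\mathbf t,w/2)-F(\mathbf t)\le\tfrac14wNV\chi^{(n)}(t_*-w/2)+2wN|Q| .$$
So $\bar\chi\le q_-+C\delta+o(1)$.

For large $r$, Proposition 11 applies with $t_\pm=t_*\pm w$. It gives $\mathbb E|D|\le C\delta V+o(V)$. For any translation $z$, we have $|D\triangle(D+z)|\le|z|_1|\partial D|$. Averaging over $z$ in one period cell gives
$$\frac{\mathbb E|D\cap Q'|}{|Q'|}\le\frac{\mathbb E|D|}V+\frac{dMr\,\mathbb E|\partial D|}{|Q'|}\le C\delta+o(1).$$
The types differ from the labels on an expected fraction at most $C\epsilon/\delta+o(1)$ of $Q'$. So the mean overlap on $Q'$ is at most $q_-+C\delta+o(1)$.

At each site of $Q'$, this system contains all the observations available to a window-$r$ denoiser at time $t_*+w$. Letting $n\to\infty$ gives
$$\chi_r(t_*+w)\le q_-+C\delta .$$
By (1) and Theorem 2, $\mathcal L(r)\ge\frac12w(q_+-q_--C\delta)$, which is of order $1/r$.

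Finally, exchange the two values in the profile. Now (P1) and (P3) give
$$\tfrac14wNV\bar\chi\ge F(\mathbf t-w/2,w/2)-F(\mathbf t-w/2)\ge\tfrac14wNV\chi^{(n)}(t_*+w/2)-2wN|Q| .$$
The same argument, applied to $D^c$, shows that the mean overlap on $Q'$ is at least $q_+-C\delta-o(1)$. Revealing every spin outside the $r$-ball only increases it. Hence $\chi_r^{\rm w}(t_*-w)\ge q_+-C\delta$, which completes Theorem 3. ∎
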